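# FAILURE AND VALIDITY OF THE POROUS NEAREST POINT THEOREM IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the set of points having *no projection* on a closed subset of a reflexive Banach space with a Kadec norm. By Lau's theorem this set is meager, and for uniformly convex norms it is known to be $\sigma$-porous. We show that Lau's theorem has *no porosity version in general*. Every reflexive space without the Banach–Saks property has an equivalent norm, locally uniformly rotund together with its dual, for which this set need not be $\sigma$-porous, whatever gauge is prescribed in advance for the size of the holes. In the opposite direction, $\sigma$-porosity holds for *every* Kadec norm on a reflexive space admitting an asymptotically uniformly smooth renorming, and for *some* equivalent norm on every separable reflexive space. Applications are given to subgradients of distance functions at out-of-set points.

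*Mathematics Subject Classification*: 49J52, 41A65, 46B03, 46B20.

*Key words and phrases*: Distance functions, Nearest points, Intermediate points, Porosity, Banach–Saks property.

## 1. Introduction

Let $\Omega$ be a nonempty closed subset of a Banach space $X$. We study the *distance function* and the *projection*

$$d(x;\Omega):=\inf_{\omega\in\Omega}\|x-\omega\|,\qquad \Pi(x;\Omega):=\{\omega\in\Omega\mid \|x-\omega\|=d(x;\Omega)\}\tag{1.1}$$

at *out-of-set* points $x\notin\Omega$. Mordukhovich and Nam [13] estimated the subgradients of the distance function at such a point by those at *intermediate points* between $x$ and its projections. These estimates presuppose that $\Pi(x;\Omega)\ne\emptyset$, and for limiting subgradients they also need a compactness condition. One is thus led to ask how large the set of points violating these requirements can be.

For Baire category the answer is classical. Extending the work of Stechkin [18], Lau [12] proved that the points without projections form a meager set whenever $X$ is reflexive and its norm is Kadec. Konyagin [11] showed that both assumptions are necessary; see also [4]. An almost-everywhere version fails already in Hilbert space [8].

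The usual quantitative refinement of category is $\sigma$-porosity. De Blasi, Myjak and Papini [6] obtained it for *uniformly* convex norms, and Revalski and Zhivkov [17] for compactly uniformly rotund ones. For *locally* uniformly rotund norms, the result of [16] controls only those ill-posed points that do have a projection. The survey by Borwein and Giladi [5] proposes to approach porosity by finding Fréchet subgradients of the distance function outside a $\sigma$-porous set. As far as we know, it has remained undecided whether the exceptional set in Lau's theorem is always $\sigma$-porous.

Our main result, Theorem 5.3, shows that it is not. A counterexample exists in every reflexive space without the Banach–Saks property, for instance in Baernstein's space [2], under a suitable locally uniformly rotund and Fréchet smooth norm. It persists when the holes are allowed to shrink at any prescribed rate. At the exceptional points that we construct, the distance function has no Fréchet subgradients.

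We also prove two positive results. If a reflexive space admits *some* equivalent asymptotically uniformly smooth norm, then $\sigma$-porosity holds for *all* its equivalent Kadec norms (Theorem 3.3). This covers superreflexive spaces, a case that can also be approached through Zajíček's theorem on intermediate derivatives [19]. It covers non-superreflexive spaces such as $(\sum_n\ell_1^n)_2$ as well. Further, every separable reflexive space has an equivalent norm for which $\sigma$-porosity holds (Theorem 6.2). Thus, for the porous theorem to hold under all Kadec renormings of a reflexive space, the Banach–Saks property is necessary and an asymptotically uniformly smooth renorming is sufficient. We do not decide the cases between these two conditions.

Section 2 contains definitions and the results quoted from the literature. In Section 3 we prove the positive results by iterating the passage to intermediate points. Section 4 constructs the norm for the counterexample, and Section 5 constructs the set. Section 6 gives applications to subgradients, well-posedness, and reflexivity.

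All spaces are real Banach spaces. We write $\mathbb B$ for the closed unit ball and $B(x;r):=x+r\mathbb B$. The set $\Omega$ is always nonempty and closed, and $d(x):=d(x;\Omega)$. We fix a free ultrafilter on $\mathbb N$ and denote limits along it by $\operatorname{Lim}_n$. The phrase "for almost all $n$" refers to this ultrafilter.

## 2. Preliminaries

A sequence $\omega_n\in\Omega$ is *minimizing* for $x$ if $\|x-\omega_n\|\to d(x)$. The *exceptional set* $E(\Omega)$ consists of the points having a minimizing sequence with no convergent subsequence. It is disjoint from $\Omega$ and contains every $x$ with $\Pi(x;\Omega)=\emptyset$. For $x\notin\Omega$ and $\delta>0$ put

$$U(x;\delta):=\Big\{\frac{\omega-x}{\|\omega-x\|}\ \Big|\ \omega\in\Omega,\ \|\omega-x\|\le d(x)+\delta\Big\}.$$

The unit vectors $(\omega_n-x)/\|\omega_n-x\|$ associated with a minimizing sequence form a *descent sequence* at $x$. It has a convergent subsequence exactly when $(\omega_n)$ does.

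Let $f\colon X\to\mathbb R$ be Lipschitz. Its *Fréchet subdifferential* $\widehat\partial f(x)$ consists of those $x^*\in X^*$ for which $f(x+v)\ge f(x)+\langle x^*,v\rangle+o(\|v\|)$. In a reflexive space, the *limiting subdifferential* $\partial f(x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$. The *Dini–Hadamard subdifferential* $\partial^-f(x)$ consists of those $x^*$ for which

$$\langle x^*,v\rangle\le f^-(x;v):=\liminf_{s\downarrow0}\frac{f(x+sv)-f(x)}{s}\quad\text{for all } v\in X.$$

We use a strong notion of porosity in the positive results and a weak one in the counterexample; see [20] for a survey. A *gauge* is a continuous strictly increasing function $\gamma\colon[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. A set $A\subset X$ is called:

- *uniformly porous* if there are $\alpha,r_0>0$ such that, for all $x\in A$ and $r\in(0,r_0]$, some $y\in B(x;r)$ satisfies $d(y;A)\ge\alpha r$;
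- *porous* if $\limsup_{y\to x}d(y;A)/\|y-x\|>0$ for every $x\in A$;
- *$\gamma$-porous* if for every $x\in A$ there are $y_i\to x$ with $d(y_i;A)>\gamma(\|y_i-x\|)$.

The prefix $\sigma$ indicates countable unions. Uniformly porous sets are porous, porous sets are $\gamma$-porous for $\gamma(t)=t^2$, and $\gamma$-porous sets are nowhere dense.

A norm is *Kadec* if every sequence of unit vectors converging weakly to a unit vector converges in norm. It is *locally uniformly rotund* (LUR) if $2\|x\|^2+2\|x_i\|^2-\|x+x_i\|^2\to0$ implies $x_i\to x$. LUR norms are Kadec and strictly convex, and a norm with an LUR dual is Fréchet differentiable off the origin. A norm is *2-rotund* if every sequence of unit vectors with $\lim_{j,k\to\infty}\|u_j+u_k\|=2$ converges.

A norm $|\cdot|$ is *asymptotically uniformly smooth* (AUS) if

$$\varrho(\tau):=\sup_{|x|=1}\ \inf_Y\ \sup_{y\in Y,\ |y|\le\tau}\big(|x+y|-1\big)=o(\tau)\quad\text{as }\tau\downarrow0,$$

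where $Y$ runs through the closed subspaces of finite codimension. Uniformly smooth norms are AUS. A space has the *Banach–Saks property* if every bounded sequence has a subsequence with norm convergent Cesàro means. A finite set $A\subset\mathbb N$ is a *Schreier set* if $\#A\le\min A$.

We rely on the following known results.

**(F1)** ([4]; see also [5, Section 1.2]) If $X$ is reflexive with a Kadec norm, $x\notin\Omega$, and $\widehat\partial d(x)\neq\emptyset$, then $\Pi(x;\Omega)\ne\emptyset$.

**(F2)** (Rosenthal; see [3]) A weakly null sequence with no Cesàro convergent subsequence has a subsequence $(y_n)$ such that, for some $\delta>0$, one has $\|\sum_{n\in A}a_ny_n\|\ge\delta\sum_{n\in A}|a_n|$ for all Schreier sets $A$ and scalars $a_n$.

**(F3)** ([14]) A normalized weakly null sequence has a basic subsequence $(y_n)$ with $\|\sum_{n\in A}a_ny_n\|\le3\|\sum_na_ny_n\|$ for all Schreier sets $A$ and finitely supported $(a_n)$.

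**(F4)** (Asplund averaging [1]) Let $N\le N'$ be equivalent norms such that $N'$ and the dual of $N$ are LUR. Then some norm between $N$ and $N'$ is LUR and has an LUR dual.

**(F5)** ([7, Chapters VI and VII]) A reflexive space has an equivalent LUR norm with an LUR dual. Each of its separable subspaces lies in a separable complemented subspace.

**(F6)** ([15]) A separable reflexive space has an equivalent 2-rotund norm.

## 3. Porosity of Exceptional Sets via Intermediate Points

Moving toward an almost nearest point is a device going back to Stechkin [18]. We need the following approximate form of [13, Lemma 3.1], which requires no projections.

**Lemma 3.1.** (Perturbed intermediate points). *Let $x\notin\Omega$, $0<\alpha\le1$, $0<t\le d(x)/3$, and $u\in U(x;\alpha t)$. If $\|x'-x-tu\|\le\alpha t$, then*

$$t\le d(x')\le d(x)-t+2\alpha t,\tag{3.1}$$

$$\|u+u'\|\ge2-4\alpha\quad\text{for all } u'\in U(x';\alpha t).\tag{3.2}$$

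*Proof.* We have $d(x')\ge d(x)-2t\ge t$. Also $x+su\in\Omega$ for some $s\in[d(x),d(x)+\alpha t]$, whence $d(x')\le s-t+\alpha t$. This gives (3.1).

If $u'\in U(x';\alpha t)$, then $x'+s'u'\in\Omega$ for some $s'$ with $t\le s'\le d(x)-t+3\alpha t$. Therefore

$$d(x)\le\|tu+s'u'\|+\alpha t\le t\|u+u'\|+s'-t+\alpha t\le t\|u+u'\|+d(x)-2t+4\alpha t,$$

which gives (3.2). ■

**Lemma 3.2.** (Weakly null increments). *Let $|\cdot|$ be an equivalent AUS norm on $X$, and let $\theta>0$. There is $R>0$ such that*

$$\limsup_n|w+v_n|\le\max\{|w|,R\}+\theta$$

*for all $w\in X$ and all weakly null sequences with $\|v_n\|\le2$.*

*Proof.* Choose $b$ with $|v|\le b$ on $2\mathbb B$. The distance from $v_n$ to any closed subspace of finite codimension tends to zero. Hence $\limsup_n|w+v_n|\le|w|+|w|\varrho(b/|w|)$ for $w\ne0$. The last term is at most $\theta$ when $|w|\ge R_0$, for a suitable $R_0$. If $|w|<R_0$, then $|w+v_n|\le R:=R_0+b$. ■

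The next proof uses a long chain of intermediate points instead of a single one. This is why the given norm needs no uniform geometric property.

**Theorem 3.3.** (Porosity for all Kadec norms). *Let $X$ be reflexive with a Kadec norm, and suppose that $X$ admits an equivalent AUS norm. Then $E(\Omega)$ is $\sigma$-uniformly porous for every nonempty closed $\Omega\subset X$.*

*Proof.* For $\varepsilon\in(0,1)$, let $E_\varepsilon$ be the set of points $x$ with $d(x)\ge\varepsilon$ at which some descent sequence converges weakly to a vector of norm at most $1-\varepsilon$. By reflexivity and the Kadec property, the sets $E_{1/j}$, $j\ge2$, cover $E(\Omega)$. We show that each $E_\varepsilon$ is uniformly porous.

Scale the AUS norm so that $\|\cdot\|\le|\cdot|$. Put $\alpha=\theta=\varepsilon/8$, take $R$ from Lemma 3.2, and fix an integer $N\ge4R/\varepsilon$. Let $x_0\in E_\varepsilon$ and $0<t\le\varepsilon/3$. It suffices to find $y\in B(x_0;2Nt)$ with $d(y;E_\varepsilon)\ge\alpha t$. Suppose that there is none.

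Starting with $w_0=0$, we construct $x_i\in E_\varepsilon$ and $w_i\in X$, $1\le i\le N$, such that

$$\|x_i-x_0\|\le2it\quad\text{and}\quad|w_i|\le R+2i\theta.$$

Given $x_{i-1}$, take a descent sequence there with weak limit $a_i$, where $\|a_i\|\le1-\varepsilon$. By Lemma 3.2, a sufficiently late term $u_i$ of this sequence belongs to $U(x_{i-1};\alpha t)$ and makes $w_i:=w_{i-1}+u_i-a_i$ satisfy the required bound. Since $x_{i-1}+tu_i\in B(x_0;2Nt)$, there is $x_i\in E_\varepsilon$ with $\|x_i-x_{i-1}-tu_i\|<\alpha t$. This completes the step.

Summing (3.1) along the chain gives $d(x_0)-d(x_N)\ge Nt(1-\varepsilon/4)$. On the other hand, $\|w_N\|\le N\varepsilon/2$, and so

$$\|x_N-x_0\|\le t\Big\|\sum_{i=1}^Na_i+w_N\Big\|+N\alpha t\le Nt\Big(1-\frac{3\varepsilon}8\Big).$$

This is impossible because $d$ is 1-Lipschitz. ■

For 2-rotund norms no smooth renorming is needed.

**Theorem 3.4.** (Porosity for 2-rotund norms). *If the norm of $X$ is 2-rotund, then $E(\Omega)$ is $\sigma$-uniformly porous for every nonempty closed $\Omega\subset X$.*

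*Proof.* Let $E^\varepsilon$ be the set of points $x$ with $d(x)\ge\varepsilon$ having a descent sequence whose terms are at mutual distances at least $\varepsilon$. The sets $E^{1/j}$ cover $E(\Omega)$. We claim that for each nonempty $A\subset E^\varepsilon$ there is an open set $V$ such that $A\cap V$ is nonempty and uniformly porous.

Suppose not, and put $V_1=X$ and $\delta_0=1$. Given an open set $V_j$ meeting $A$, find $x_j\in A\cap V_j$ and $t_j\in(0,\varepsilon/3]$ with

$$d(y;A\cap V_j)<t_j/j\quad\text{for all }y\in B(x_j;t_j).$$

Put $\delta_j:=\min\{\delta_{j-1},t_j/j\}$. From the separated descent sequence at $x_j$ choose $u_j\in U(x_j;\delta_j)$ at distance at least $\varepsilon/2$ from $u_1,\dots,u_{j-1}$. The open set

$$V_{j+1}:=V_j\cap\operatorname{int}B(x_j+t_ju_j;t_j/j)$$

meets $A$, so the construction continues. By (3.2), $\|u_j+u_k\|\ge2-4/j$ for $k>j$. Since $(u_j)$ does not converge, this contradicts 2-rotundity and proves the claim.

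Applying the claim transfinitely, we partition $E^\varepsilon$ into uniformly porous sets

$$A_\xi=(E^\varepsilon\cap W_\xi)\setminus\bigcup_{\zeta<\xi}W_\zeta,$$

where the $W_\xi$ are open. For $m\in\mathbb N$, consider the indices $\xi$ for which $A_\xi$ admits the porosity constants $\alpha=r_0=1/m$, and put $A_{\xi,m}:=\{x\in A_\xi\mid B(x;1/m)\subset W_\xi\}$. For fixed $m$ these sets are at mutual distances at least $1/m$. Their union is therefore uniformly porous, with $\alpha=1/m$ and $r_0=1/(2m)$. These countably many unions cover $E^\varepsilon$. ■

## 4. Renorming of Reflexive Spaces without the Banach–Saks Property

In a nonreflexive space, a functional that does not attain its norm gives a hyperplane on which no outside point has a projection. In this section we construct nonlinear substitutes for such a functional. They grow at unit rate, up to a small error, along a weakly null sequence of directions.

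In the next two lemmas, $(X,|\cdot|)$ is a separable reflexive space without the Banach–Saks property, and $\operatorname{dist}$ refers to $|\cdot|$.

**Lemma 4.1.** (Functionals associated with Schreier sets). *There are a number $c\ge1$, a normalized weakly null sequence $(e_n)$ whose closed span $Y$ has infinite codimension, and finite-dimensional subspaces $\{0\}=G_1\subset G_2\subset\cdots$ with dense union, having the following property. For every $m$ and every Schreier set $A$ with $\min A\ge m$, there is $f\in G_m^\perp$ with $|f|\le c$ such that $f(e_n)=1$ for $n\in A$ and $f(e_n)=0$ for $n\notin A$.*

*Proof.* Take a bounded sequence with no Cesàro convergent subsequence. Pass to a weakly convergent subsequence and subtract its limit. By (F2), normalization, and (F3), we obtain a normalized weakly null basic sequence $(y_n)$ and $C\ge1$ such that

$$\sum_{n\in A}|a_n|\le C\Big|\sum_na_ny_n\Big|\tag{4.1}$$

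for all Schreier sets $A$ and finitely supported $(a_n)$.

For every finite-dimensional subspace $G$ there is $N$ such that

$$|y|\le3\operatorname{dist}(y,G)\quad\text{for all }y\in\operatorname{span}\{y_n\mid n\ge N\}.\tag{4.2}$$

Otherwise there are unit vectors $v_N$ in these spans and $g_N\in G$ with $|v_N-g_N|<1/3$. The closed tail spans intersect in $\{0\}$, so $v_N\to0$ weakly by reflexivity. A cluster point $g$ of $(g_N)$ then satisfies both $|g|\le1/3$ and $|g|\ge2/3$, which is absurd.

Let $(x_m)$ be dense in $X$, and put $n_0=0$. Given $G_m$, choose $n_m>n_{m-1}+1$ such that (4.2) holds for $G_m$ with $N=n_m$. Put $e_m:=y_{n_m}$ and $G_{m+1}:=\operatorname{span}(G_m\cup\{e_m,x_m\})$. Infinitely many terms of the basic sequence are omitted, so $Y$ has infinite codimension.

For $m$ and $A$ as in the statement, consider the functional

$$g+\sum_{n\ge m}a_ne_n\mapsto\sum_{n\in A}a_n\quad\text{on }G_m\oplus\operatorname{span}\{e_n\mid n\ge m\}.$$

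By (4.1) and (4.2), its norm is at most $c:=3C$. Since $e_n\in G_m$ for $n<m$, a Hahn–Banach extension has the required properties. ■

Define

$$D_m:=\{f\in G_m^\perp\mid |f|\le7c,\ \sup_n|f(e_n)|\le1\},\qquad s_m(x):=\max_{f\in D_m}f(x).$$

The seminorms $s_m$ decrease with $m$ and satisfy

$$s_m(e_n)\le1,\qquad\operatorname{dist}(x,G_m)\le s_m(x)\le7c\operatorname{dist}(x,G_m).\tag{4.3}$$

**Lemma 4.2.** (Rotund and smooth renorming). *There is an equivalent LUR norm $\|\cdot\|$ on $X$, with an LUR dual, such that*

$$\limsup_n\|e_n\|\le1\quad\text{and}\quad\lim_m\ \sup_{f\in D_m}\|f\|\le1.\tag{4.4}$$

*Proof.* We use Kadec's classical construction (see [7]) in both $X$ and $X^*$. Let $(v_m)$ and $(f_m)$ be dense in the unit balls of $(X,|\cdot|)$ and its dual. Put $\kappa_m:=(1-2^{-m})^{-1/2}$ and

$$N_1(x)^2:=\sum_m2^{-m}\big(s_m(x)^2+f_m(x)^2\big).$$

This is an equivalent norm. Suppose that $2N_1(x)^2+2N_1(x_i)^2-N_1(x+x_i)^2\to0$. Considering each summand, we get $s_m(x_i)\to s_m(x)$ and $f_m(x_i-x)\to0$ for all $m$. By (4.3), the first relations make $(x_i)$ relatively compact. The second ones make $x$ its only cluster point. Thus $N_1$ is LUR.

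Since $s_m(e_n)\le1$ and $e_n\to0$ weakly, we have $\limsup_nN_1(e_n)\le1$. Since $s_m\le\kappa_mN_1$, the dual norm satisfies $N_1^*\le\kappa_m$ on $D_m$. Hence $N_1$ satisfies (4.4).

Next take finite-dimensional subspaces $\{0\}=H_1\subset H_2\subset\cdots$ with dense union in $X^*$. Let $t_m(f)$ be the $N_1^*$-distance from $f$ to $H_m$, and put

$$N_2^*(f)^2:=\sum_m2^{-m}\big(t_m(f)^2+f(v_m)^2\big).$$

By the same argument this is an equivalent LUR norm on $X^*$. By reflexivity it is dual to a norm $N_2$ on $X$. For $f\in D_m$ we have

$$N_2^*(f)^2\le\kappa_m^2+49c^2\sum_i2^{-i}\operatorname{dist}(v_i,G_m)^2,$$

and the right-hand side tends to $1$. If $N_2^*(f)\le1$, then $t_m(f)\le\kappa_m$. Thus $f=f'+f''$, where $N_1^*(f')\le\kappa_m$ and $f''$ lies in a fixed bounded subset of $H_m$. Since $f''(e_n)\to0$ uniformly on that subset, $\limsup_nN_2(e_n)\le\kappa_m$ for every $m$. Hence $N_2$ also satisfies (4.4).

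Finally, define norms $N_3$ and $N_4$ by

$$2N_3^2=N_1^2+N_2^2,\qquad2(N_4^*)^2=(N_1^*)^2+(N_2^*)^2.$$

Both $N_3$ and $N_4^*$ are LUR. Also $N_4\le N_3$, because

$$f(x)^2\le N_1^*(f)N_2^*(f)N_1(x)N_2(x)\le N_4^*(f)^2N_3(x)^2.$$

Take the norm between them provided by (F4). It inherits the first condition in (4.4) from $N_3$ and the second one from $N_4$. ■

We now drop separability and collect everything needed for the counterexample. The averaging used below is familiar from asymptotic renorming theory; cf. [10].

**Proposition 4.3.** (Functions with almost unit asymptotic growth). *Let $X$ be a reflexive space without the Banach–Saks property. There are an equivalent LUR norm $\|\cdot\|$ with an LUR dual, vectors $e_n$ with $\limsup_n\|e_n\|\le1$, increasing subspaces $G_k$ with dense union, and $L\ge1$ such that the following holds. For every sequence $\eta_k>0$ there are 1-Lipschitz functions $\ell_k\colon X\to\mathbb R$ with $\ell_k(0)=0$ satisfying:*

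(a) *$|\operatorname{Lim}_n\ell_k(x+te_n)-\ell_k(x)-t|\le\eta_k$ for $x\in\mathbb B$ and $0\le t\le4$.*

(b) *$\ell_k(x+v)=\ell_k(x)$ for $x\in X$ and $v\in G_k$.*

(c) *With $g_k:=\ell_{k+1}-\ell_k$, for all $x\in X$ and $s\in\mathbb R$ there is $x'\in X$ such that $g_k(x')=s$ and $\|x'-x\|\le L|s-g_k(x)|$.*

*Proof.* First let $X$ be separable. Use Lemmas 4.1 and 4.2, and choose $L\ge1$ with $\|\cdot\|\le L|\cdot|$. Given $k$, take $\lambda\in[1/2,1)$ and $M\in\mathbb N$ with $4(1-\lambda)+2/M\le\eta_k$. By (4.4), there is $m\ge k$ with $\lambda s_m\le\|\cdot\|$. Define

$$q_0(x):=\max\{f(x)\mid f\in D_m,\ |f|\le c\},\qquad q_{j+1}(x):=\operatorname{Lim}_nq_j(x+4e_n)-4.$$

By induction, $|q_j(x)-q_j(x')|\le q_0(x-x')$. Lemma 4.1 gives $q_0(e_{n_1}+\dots+e_{n_j})=j$ whenever $\max\{m,j\}\le n_1<\dots<n_j$. Hence $q_j(0)=0$ and $|q_j|\le q_0$.

Since $q_0(e_n)\le1$, for $0\le t\le4$ we have

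$$\operatorname{Lim}_nq_j(x+te_n)\ge\operatorname{Lim}_nq_j(x+4e_n)-(4-t)=q_{j+1}(x)+t.$$

Put $p_k:=\frac\lambda M\sum_{j=0}^{M-1}q_j$. Summing these inequalities gives, for $x\in\mathbb B$,

$$\operatorname{Lim}_np_k(x+te_n)\ge p_k(x)+\lambda t-\frac\lambda M\big(q_0(x)-q_M(x)\big)\ge p_k(x)+t-\eta_k.\tag{4.5}$$

Choose $h_k\in(G_m+Y)^\perp$ with $|h_k|=3c$. For $k\ge2$, change its sign if necessary so that $|h_k-h_{k-1}|\ge3c$. Put $\ell_k:=p_k+h_k$. If $f\in D_m$ and $|f|\le c$, then $f\pm h_k/\lambda\in D_m$. Consequently

$$|\ell_k(x+v)-\ell_k(x)|\le\lambda q_0(v)+|h_k(v)|\le\lambda s_m(v)\le\|v\|.$$

Together with (4.3), this proves the Lipschitz property, assertion (b), and the upper estimate in (a). The lower estimate in (a) follows from (4.5), since $h_k(e_n)=0$.

To prove (c), choose $b_k$ with $|b_k|=1$ and $(h_{k+1}-h_k)(b_k)\ge3c$. Both $p_k$ and $p_{k+1}$ are $c$-Lipschitz for $|\cdot|$. Thus

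$$g_k(x+\tau b_k)-g_k(x)\ge c\tau\ge\tau\quad\text{for all }x\in X,\ \tau\ge0.$$

The intermediate value theorem on the line $x+\mathbb Rb_k$ gives (c).

In general, use (F5) to write $X=X_0\oplus X_1$, where $X_0$ is separable and fails the Banach–Saks property. Renorm $X_0$ as above and $X_1$ by (F5). The $\ell_2$-sum of these norms is LUR with an LUR dual. It remains to compose each $\ell_k$ with the projection onto $X_0$ and to replace $G_k$ by $G_k\oplus X_1$. ■

## 5. Large Sets of Points with Empty Projections

We shall build a 1-Lipschitz function that switches from $\ell_k$ to $\ell_{k+1}$ wherever $g_k$ takes values in a set of small measure. At the points where all the switches occur, the errors $\eta_k$ disappear. To make the set of such points large, we use the following subsets of the line.

**Lemma 5.1.** (Thin sets with small gaps). *Given a gauge $\gamma$, a number $\delta\in(0,1)$, and $k\in\mathbb N$, there are $\mu\in(0,\delta]$ and closed 1-periodic sets $C^0\subset C^1\subset\dots\subset C^k\subset\mathbb R$ such that:*

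(i) *$0\in C^0$, and $d(s;C^0)\le\delta$ for all $s\in\mathbb R$.*

(ii) *$d(s;C^j)\le\gamma(|s-s'|)$ whenever $1\le j\le k$, $s\in\mathbb R$, and $d(s';C^{j-1})\le\mu$.*

(iii) *The set $\{s\mid d(s;C^k)\le2\mu\}$ has measure less than $\delta$ per period.*

*Proof.* Put $C^0:=N^{-1}\mathbb Z$ with an integer $N\ge1/\delta$. Suppose that $C^{j-1}$ is closed and periodic, with measure less than $\delta$ per period. The same is true of $Q:=C^{j-1}+[-\beta_j,\beta_j]$ for a sufficiently small $\beta_j>0$.

On each component $I$ of $\mathbb R\setminus Q$, the function $\gamma(d(\cdot\,;Q))$ is positive and continuous. Hence $I$ has a subset, locally finite in $I$, that comes within $\gamma(d(s;Q))$ of every $s\in I$. Choose these subsets periodically and add them to $Q$. The resulting set $C^j$ is closed and has the same measure per period as $Q$. It satisfies $d(s;C^j)\le\gamma(d(s;Q))$ for all $s$.

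Finally, take $\mu\le\min\{\delta,\beta_1,\dots,\beta_k\}$ so small that (iii) holds. ■

Fix $X$, its norm, and the objects $e_n$, $G_k$, $L$ from Proposition 4.3, and fix a gauge $\gamma$. Decreasing the gauge enlarges the class of $\gamma$-porous sets, so we may assume that $\gamma(t)\le t$.

Put $\delta_1:=1/12$. Given $\delta_k$, apply Lemma 5.1 to $\delta_k$, $k$, and the gauge $t\mapsto2^{-k}\gamma(t/4)/L$. This gives $\mu_k$ and $C_k^0\subset\dots\subset C_k^k$. Then put $\delta_{k+1}:=2^{-k}\mu_k/(12L)$. The numbers $\mu_k$ decrease to zero, and

$$\sum_{i\ge k}\delta_i\le2\delta_k,\qquad4L\delta_{k+1}\le2^{-k}\mu_k,\qquad6\delta_{k+1}\le\mu_k/4.\tag{5.1}$$

Now apply Proposition 4.3 with $\eta_k:=\mu_k/4$ to obtain $\ell_k$ and the 2-Lipschitz functions $g_k$. Define the closed set

$$K:=\{x\in\mathbb B\mid d(g_k(x);C_k^k)\le\mu_k\ \text{ for all }k\}.\tag{5.2}$$

The last step of the following proof is Foran's argument [9]; see also [20].

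**Lemma 5.2.** (Nonporosity). *The set $K$ is not $\sigma$-$\gamma$-porous.*

*Proof.* Let $\mathcal N$ consist of the integer sequences $\nu=(\nu_k)$ with $0\le\nu_k\le k$ and $\nu_k\to\infty$. For $\nu\in\mathcal N$ put

$$\theta_k^\nu(x):=\frac{d(g_k(x);C_k^{\nu_k})}{\mu_k},\qquad P_\nu:=\{x\mid\sup_k\theta_k^\nu(x)<1\},\qquad F_\nu:=\operatorname{cl}P_\nu.$$

Then $0\in P_\nu$ and $F_\nu\cap\mathbb B\subset K$.

*Step 1: corrections.* Given $\nu\in\mathcal N$, $m\ge2$, and $y\in X$, put $y_m:=y$. By Proposition 4.3(c), for $k\ge m$ we can successively choose $y_{k+1}$ with $g_k(y_{k+1})\in C_k^{\nu_k}$ and

$$\|y_{k+1}-y_k\|\le L\,d(g_k(y_k);C_k^{\nu_k})\le L\delta_k.\tag{5.3}$$

Call $y':=\lim_ky_k$ a *$(\nu,m)$-correction* of $y$. We have $\|y'-y_k\|\le2L\delta_k$ for $k\ge m$. Hence (5.1) gives

$$\theta_k^\nu(y')\le2^{-k}\quad(k\ge m),\qquad\theta_k^\nu(y')\le\theta_k^\nu(y)+2^{1-m}\quad(k<m).\tag{5.4}$$

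*Step 2: passing to a smaller set.* Let $V$ be an open set meeting $F_\nu$. We find $\nu^*\in\mathcal N$ with $F_{\nu^*}\subset F_\nu$, and an open set $V^*\subset V$ meeting $F_{\nu^*}$, such that every $x\in F_{\nu^*}\cap V^*$ satisfies

$$d(y;F_\nu\cap V)\le\gamma(\|y-x\|)\quad\text{for all $y$ near }x.\tag{5.5}$$

Take $a\in P_\nu\cap V$. Choose $m\ge2$ so large that $\nu_k\ge1$ for $k\ge m$, that $B(a;2L\delta_m)\subset V$, and that $\sup_k\theta_k^\nu(a)+2^{1-m}<1$. Put $\nu_k^*:=\nu_k$ for $k<m$ and $\nu_k^*:=\nu_k-1$ for $k\ge m$. Let

$$V^*:=\{x\in V\mid\theta_k^\nu(x)<1\text{ for all }k<m\}.$$

Clearly $F_{\nu^*}\subset F_\nu$. By (5.4), a $(\nu^*,m)$-correction of $a$ lies in $P_{\nu^*}\cap V^*$.

Let $x\in F_{\nu^*}\cap V^*$, so that $d(g_k(x);C_k^{\nu_k-1})\le\mu_k$ for $k\ge m$. Take $y$ with $r:=\|y-x\|$ so small that $B(x;2r)\subset V^*$, and form a $(\nu,m)$-correction $y'$ of $y$. If $\|y_k-x\|\le2r$, then $|g_k(y_k)-g_k(x)|\le4r$. In this case Lemma 5.1(ii) and (5.3) give

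$$\|y_{k+1}-y_k\|\le2^{-k}\gamma(r).$$

Since $\gamma(r)\le r$, induction shows that this holds for all $k\ge m$. Thus $\|y'-y\|\le\gamma(r)$ and $y'\in V^*$. The definition of $V^*$ and the first part of (5.4) yield $y'\in P_\nu$. This proves (5.5).

*Step 3: avoiding a sequence of $\gamma$-porous sets.* Let $A$ be $\gamma$-porous, and let $V$ be an open set meeting $F_\nu$. We claim that there are $\nu^*\in\mathcal N$ with $F_{\nu^*}\subset F_\nu$ and an open set $V^*\subset V$ such that $F_{\nu^*}\cap V^*$ is nonempty and disjoint from $A$.

If $F_\nu\cap V\not\subset\operatorname{cl}A$, take $\nu^*=\nu$ and $V^*=V\setminus\operatorname{cl}A$. Otherwise use Step 2. In that case $d(\cdot\,;A)\le d(\cdot\,;F_\nu\cap V)$, so no point of $A$ can satisfy (5.5). This proves the claim.

Now let $A_1,A_2,\dots$ be $\gamma$-porous. Start with $\nu^0_k=k$ and $V_0=\operatorname{int}\mathbb B$. Applying the claim repeatedly and shrinking the open sets, we obtain decreasing sets $F_{\nu^i}$ and open sets $V_i$ meeting them such that

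$$\operatorname{cl}V_i\subset V_{i-1},\qquad\operatorname{diam}V_i\le1/i,\qquad F_{\nu^i}\cap\operatorname{cl}V_i\cap A_i=\emptyset.$$

By completeness, the sets $F_{\nu^i}\cap\operatorname{cl}V_i$ have a common point. It belongs to $K$ and to none of the $A_i$. ■

We can now prove the main result.

**Theorem 5.3.** (Failure of the porous nearest point theorem). *Every reflexive Banach space $X$ without the Banach–Saks property has an equivalent LUR norm, with an LUR dual, for which the following holds. For every gauge $\gamma$ there are a nonempty closed set $\Omega\subset X$ and a closed bounded set $K\subset X\setminus\Omega$ such that $K$ is not $\sigma$-$\gamma$-porous and*

$$\Pi(x;\Omega)=\emptyset,\qquad\widehat\partial d(x;\Omega)=\emptyset,\qquad0\in\partial^-d(x;\Omega)\quad\text{for all }x\in K.$$

*In particular, the set of points without projections need not be $\sigma$-porous.*

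*Proof.* We use the norm from Proposition 4.3, which does not depend on $\gamma$, and the set $K$ from (5.2). By Lemma 5.2, it remains to construct $\Omega$.

*Step 1: the switching function.* Put

$$T_k:=\{s\in[-3,3]\mid d(s;C_k^k)\le2\mu_k\},\qquad\psi_k(s):=\int_{-\infty}^s\mathbf 1_{T_k}(\tau)\,d\tau.$$

Each $\psi_k$ is nondecreasing and 1-Lipschitz. By Lemma 5.1(iii), $0\le\psi_k\le6\delta_k$. For $N\in\mathbb N$ define functions on $X$ by the backward recursion

$$z_{N+1}^N:=0,\qquad z_k^N:=\psi_k\circ(g_k+z_{k+1}^N)\quad(k\le N).$$

Then $|z_k^{N+1}-z_k^N|\le6\delta_{N+1}$. Hence $z_k^N$ converges uniformly as $N\to\infty$ to a function $z_k$, and

$$z_k=\psi_k\circ(g_k+z_{k+1}),\qquad0\le z_k\le6\delta_k.\tag{5.6}$$

Put $\varphi_k:=\ell_k+z_k$ and $\varphi:=\varphi_1$. By Proposition 4.3(b), $\varphi_k$ is invariant under translations by $G_k$.

Every $\varphi_k$ is 1-Lipschitz. Indeed, the functions $\varphi_k^N:=\ell_k+z_k^N$ satisfy

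$$\varphi_{N+1}^N=\ell_{N+1},\qquad\varphi_k^N=\ell_k+\psi_k\circ(\varphi_{k+1}^N-\ell_k).$$

All difference quotients of $\psi_k$ lie in $[0,1]$. Thus the increment of $\varphi_k^N$ between two points is a convex combination of the increments of $\ell_k$ and $\varphi_{k+1}^N$. Backward induction and passage to the limit give the assertion.

*Step 2: behavior at points of $K$.* Fix $x\in K$. Since $|g_j(x)|\le2$, definition (5.2) shows that

$$I_j:=[g_j(x)-\mu_j,\ g_j(x)+\mu_j]\subset T_j.$$

Hence $\psi_j(s)-s$ is constant on $I_j$. By (5.6),

$$\varphi_j(y)-\varphi_{j+1}(y)=\psi_j(s)-s\quad\text{with } s=g_j(y)+z_{j+1}(y),$$

while $0\le z_{j+1}\le\mu_j/4$ by (5.1). Consequently

$$\varphi(y)-\varphi(x)=\varphi_k(y)-\varphi_k(x)\quad\text{for all }y\in W_k,\tag{5.7}$$

where $W_k$ is the neighborhood of $x$ given by

$$W_k:=\{y\in X\mid|g_j(y)-g_j(x)|<3\mu_j/4\text{ for all }j<k\}.$$

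Let $0\le t\le4$. Proposition 4.3(a) gives

$$\big|\operatorname{Lim}_ng_j(x+te_n)-g_j(x)\big|\le\eta_j+\eta_{j+1}\le\mu_j/2.$$

Thus, for each fixed $k$, we have $x+te_n\in W_k$ for almost all $n$. By (5.7), (5.6), and Proposition 4.3(a),

$$\big|\operatorname{Lim}_n\varphi(x+te_n)-\varphi(x)-t\big|\le\eta_k+6\delta_k.$$

Letting $k\to\infty$, we obtain the exact relation

$$\operatorname{Lim}_n\varphi(x+te_n)=\varphi(x)+t\quad\text{for }x\in K,\ 0\le t\le4.\tag{5.8}$$

*Step 3: the set $\Omega$.* Define

$$\Omega:=\{y\in X\mid\varphi(y)\ge2\}.$$

This set is closed. It misses $K$, because $-1\le\varphi\le3/2$ on $\mathbb B$. If $x\in K$ and $2-\varphi(x)<t\le4$, then (5.8) gives $x+te_n\in\Omega$ for almost all $n$. Hence $\Omega\ne\emptyset$ and $d(x)\le t$. Since $\varphi$ is 1-Lipschitz, we conclude that

$$d\ge2-\varphi\ \text{ on }X,\qquad d=2-\varphi\ \text{ on }K.\tag{5.9}$$

Let $x\in K$ and $v\in G_k$. For small $s>0$ we have $x+sv\in W_k$. By (5.7) and the invariance of $\varphi_k$, it follows that $\varphi(x+sv)=\varphi(x)$. Then (5.9) gives $d(x+sv)\ge d(x)$, so that $d^-(x;v)\ge0$.

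The function $d^-(x;\cdot)$ is 1-Lipschitz, and $\bigcup_kG_k$ is dense. Hence $d^-(x;v)\ge0$ for all $v\in X$, which means that $0\in\partial^-d(x)$. Any $\omega\in\Pi(x;\Omega)$ would give $d^-(x;\omega-x)=-d(x)<0$. Therefore $\Pi(x;\Omega)=\emptyset$, and (F1) yields $\widehat\partial d(x)=\emptyset$.

The last assertion of the theorem follows by taking $\gamma(t)=t^2$. ■

## 6. Some Applications

We first return to the subgradient estimates that motivated this study. Assertion (i) below is the estimate of [13, Theorem 3.7], with no well-posedness assumption. Assertion (ii) extends the well-posedness theorem of [6]; its uniqueness argument is of the kind used in [16, 18].

**Theorem 6.1.** (Subgradients and well-posedness outside a $\sigma$-porous set). *Let $X$ be reflexive with a Kadec norm, let $X$ admit an equivalent AUS norm, and let $\Omega\subset X$ be nonempty and closed. The following assertions hold for all $x\notin\Omega$ outside a $\sigma$-uniformly porous set.*

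(i) *One has $\Pi(x;\Omega)\ne\emptyset$ and*

$$\partial d(x)\subset\bigcup_{\omega\in\Pi(x;\Omega)}\partial d\big(t\omega+(1-t)x\big)\quad\text{for every }t\in(0,1].$$

(ii) *If the norm is strictly convex, then $x$ has a unique projection $\omega$, and every minimizing sequence converges to it.*

(iii) *If the norm is strictly convex and Fréchet differentiable off the origin, then $d$ is strictly Fréchet differentiable at $x$. Its derivative is that of the norm at $x-\omega$.*

*Proof.* By Theorem 3.3 we may discard $E(\Omega)$. At the remaining points, projections exist.

(i) Let $x_k\to x$, and let $x_k^*\in\widehat\partial d(x_k)$ converge weakly to $x^*$. By (F1), there are $\omega_k\in\Pi(x_k;\Omega)$ for large $k$. They form a minimizing sequence for $x$, so a subsequence converges to some $\omega\in\Pi(x;\Omega)$. By [13, Proposition 3.2], $x_k^*\in\widehat\partial d(t\omega_k+(1-t)x_k)$. Passing to the limit proves the inclusion.

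(ii) It suffices to show that, for each $\varepsilon>0$, the set

$$A:=\{x\notin\Omega\cup E(\Omega)\mid\operatorname{diam}\Pi(x;\Omega)>\varepsilon\}$$

is $\sigma$-uniformly porous. For $x\in A$, choose $\omega\in\Pi(x;\Omega)$ and put $u:=(\omega-x)/d(x)$. We claim that, for some $m\in\mathbb N$,

$$d(x+tu;A)\ge t/m\quad\text{for all }t\in(0,1/m].\tag{6.1}$$

Otherwise there are $t_m\in(0,1/m]$ and $x_m\in A$ with $\|x_m-x-t_mu\|<t_m/m$. Choose $\omega_m\in\Pi(x_m;\Omega)$ with $\|\omega_m-\omega\|>\varepsilon/2$. This sequence is minimizing for $x$, so a subsequence converges to some $\omega'\in\Pi(x;\Omega)$ with $\omega'\ne\omega$. Passing to the limit in (3.2) with $\alpha=1/m$ gives $\|u+u'\|=2$, where $u':=(\omega'-x)/d(x)$. This contradicts strict convexity.

For each fixed $m$, the points of $A$ satisfying (6.1) form a uniformly porous set. This proves (ii).

(iii) Let $x$ satisfy (ii), and let $x^*$ be the derivative of the norm at $x-\omega$. For distinct $y,y'$ near $x$, choose $\omega'\in\Omega$ with $\|y-\omega'\|\le d(y)+\|y'-y\|^2$. Then $\omega'\to\omega$ as $y,y'\to x$. A Fréchet differentiable norm is of class $C^1$ off the origin, and so

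$$d(y')-d(y)\le\|y'-\omega'\|-\|y-\omega'\|+\|y'-y\|^2=\langle x^*,y'-y\rangle+o(\|y'-y\|).$$

Interchanging $y$ and $y'$ completes the proof. ■

The norm in Theorem 5.3 is Kadec, strictly convex, and Fréchet differentiable off the origin. Hence the assumption of an AUS renorming cannot be omitted from any of these three assertions. If the norm may be chosen freely, however, reflexivity is the only obstruction in the separable case.

**Theorem 6.2.** (Characterization of reflexivity via porosity). *A separable Banach space is reflexive if and only if it has an equivalent norm for which the set $\{x\mid\Pi(x;\Omega)=\emptyset\}$ is $\sigma$-uniformly porous for every nonempty closed $\Omega$.*

*Proof.* If the space is reflexive, apply (F6) and Theorem 3.4. If it is not, then by James's theorem every equivalent norm admits a functional that does not attain its norm. No point outside the kernel of this functional has a projection on the kernel. The complement of the kernel is a nonempty open set, so it is not $\sigma$-porous. ■

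In particular, every separable reflexive space without the Banach–Saks property carries equivalent norms of both kinds. Under one of them the points without projections always form a $\sigma$-uniformly porous set. Under another they always form a meager set, but no single gauge $\gamma$ makes all these sets $\sigma$-$\gamma$-porous.

## References

1. E. Asplund, Averaged norms, *Israel J. Math.*, **5** (1967), 227-233.
2. A. Baernstein II, On reflexivity and summability, *Studia Math.*, **42** (1972), 91-94.
3. B. Beauzamy, Banach–Saks properties and spreading models, *Math. Scand.*, **44** (1979), 357-384.
4. J. M. Borwein and S. Fitzpatrick, Existence of nearest points in Banach spaces, *Canad. J. Math.*, **41** (1989), 702-720.
5. J. M. Borwein and O. Giladi, Nearest points and delta convex functions in Banach spaces, *Bull. Aust. Math. Soc.*, **93** (2016), 283-294.
6. F. S. De Blasi, J. Myjak and P. L. Papini, Porous sets in best approximation theory, *J. London Math. Soc. (2)*, **44** (1991), 135-142.
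7. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.
8. J. Duda, On the size of the set of points where the metric projection exists, *Israel J. Math.*, **140** (2004), 271-283.
9. J. Foran, Continuous functions need not have $\sigma$-porous graphs, *Real Anal. Exchange*, **11** (1985/86), 194-203.
10. G. Godefroy, N. J. Kalton and G. Lancien, Szlenk indices and uniform homeomorphisms, *Trans. Amer. Math. Soc.*, **353** (2001), 3895-3918.
11. S. V. Konyagin, Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces, *Dokl. Akad. Nauk SSSR*, **251** (1980), 276-280.
12. K.-S. Lau, Almost Chebyshev subsets in reflexive Banach spaces, *Indiana Univ. Math. J.*, **27** (1978), 791-795.
13. B. S. Mordukhovich and N. M. Nam, Subgradients of distance functions at out-of-set points, *Taiwanese J. Math.*, **10** (2006), 299-326.
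14. E. Odell, On Schreier unconditional sequences, *Contemp. Math.*, **144** (1993), 197-201.
15. E. Odell and Th. Schlumprecht, Asymptotic properties of Banach spaces under renormings, *J. Amer. Math. Soc.*, **11** (1998), 175-188.
16. J. P. Revalski and N. V. Zhivkov, Small sets in best approximation theory, *J. Global Optim.*, **50** (2011), 77-91.
17. J. P. Revalski and N. V. Zhivkov, Best approximation problems in compactly uniformly rotund spaces, *J. Convex Anal.*, **19** (2012), 1153-1166.
18. S. B. Stechkin, Approximation properties of sets in normed linear spaces, *Rev. Math. Pures Appl.*, **8** (1963), 5-18.
19. L. Zajíček, A note on intermediate differentiability of Lipschitz functions, *Comment. Math. Univ. Carolin.*, **40** (1999), 795-799.
20. L. Zajíček, On $\sigma$-porous sets in abstract spaces, *Abstr. Appl. Anal.*, (2005), no. 5, 509-534.
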